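\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{bbm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\renewcommand{\vec}[1]{\ensuremath{\boldsymbol{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\title{A Short Proof of the Worst-Case Utility Bound for a Two-Player Resource-Sharing Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the two-player resource-sharing game with asymmetric information of Wijewardena and Neely, in which the rewards are independent, non-negative, and of finite variance. Their main theorem shows that a drift-plus-penalty algorithm produces a random mixture of $\mathcal{O}(1/\varepsilon^2)$ threshold strategies whose worst-case expected utility is within $\mathcal{O}(\varepsilon)$ of optimal. The original proof depends on a sample path analysis of the virtual queues. We prove the theorem, for the same algorithm, by a single drift computation. The Lyapunov function is centered at the scaled payoff vector of the opponent's strategy, so that its drift contains the actual utility of the first player. No estimate of the queue sizes enters the error bound. The resulting bound is slightly sharper than the original one and holds for all positive values of the algorithm's parameters.
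\end{abstract}

\section{Introduction}

Two players, A and B, simultaneously pick one resource each from $\{1,\dots,n\}$. Resource $k$ carries a reward $W_k$, where $W_1,\dots,W_n$ are independent non-negative random variables with finite variances and known distributions. A player who is alone on a resource collects its whole reward, and two players on the same resource collect half each. The resources fall into four disjoint classes $\mathcal{A}$, $\mathcal{B}$, $\mathcal{AB}$, and $\mathcal{C}$, according to whether the reward is seen in advance by A only, by B only, by both, or by neither. Player A wants the largest expected utility that can be guaranteed against every strategy of B.

Wijewardena and Neely~\cite{WN2023} introduced this problem and gave an algorithm for it. The algorithm maintains an auxiliary vector $\vec{\gamma}(t)$ and a vector $\vec{Q}(t)$ of virtual queues, and it has two parameters $V$ and $\alpha$. Their main result~\cite[Theorem~4]{WN2023} is an explicit error bound, valid for $\alpha\geq V^2$, which gives error $\mathcal{O}(\varepsilon)$ after $1/\varepsilon^2$ iterations.

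The proof in~\cite{WN2023} has two stages. The first is a drift argument showing that the average of $\vec{\gamma}(t)$ has a nearly optimal objective value. This average need not correspond to a strategy, so the second stage transfers the guarantee to the strategy that is played. The transfer uses monotonicity and Lipschitz continuity of the objective, together with an $\mathcal{O}(\sqrt{\alpha})$ bound on every queue. That bound comes from a three-case induction which follows the iterates over windows of about $\sqrt{2\alpha}$ steps. In total, the argument uses Theorem~2, seven lemmas, and five appendices of~\cite{WN2023}.

We show that the second stage can be dropped. A strategy of B acts on the utility of A only through a non-negative vector $\vec{\lambda}$. If the usual Lyapunov term $\frac12\nrm{\vec{Q}(t)}^2$ is replaced by $\frac12\nrm{\vec{Q}(t)-V\vec{\lambda}}^2$, then the drift argument bounds the utility of A against that strategy directly. Our contributions are as follows.
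\begin{itemize}
\item We give a self-contained proof of~\cite[Theorem~4]{WN2023}, including its constants (Theorem~\ref{thm:main}). The proof expands two squares and compares each player's threshold strategy with an arbitrary strategy. It needs no sample path analysis of the queues, no Lipschitz estimate, and no existence result for an optimal strategy or a Lagrange multiplier.
\item The same proof removes the condition $\alpha\geq V^2$. When the condition holds, the two error terms that come from the queue bound in~\cite{WN2023} are replaced by one term that is at most a third of their sum.
\item The same drift inequality covers an opponent who learns the generated mixture, at an additional cost of $\mathcal{O}(1/\sqrt{T})$ after $T$ iterations (Corollary~\ref{cor:public}). It also covers concave non-decreasing objectives with bounded supergradients, given unbiased supergradient samples with bounded second moments (Corollary~\ref{cor:concave}).
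\end{itemize}

\subsection{Background on Drift and Saddle-Point Arguments}
The algorithm of~\cite{WN2023} builds on the drift-plus-penalty method~\cite{Neely2010} and on online convex optimization~\cite{Zinkevich2003,YNW2017}. The proof in~\cite{WN2023} is the only earlier proof of its error bound that we know. The later work~\cite{WN2024} allows more players, but they do not observe rewards before acting. The elementary steps below, namely the proximal inequality, the completion of the square, and the max-weight comparison, all appear in the first stage of the proof in~\cite{WN2023}.

Shifting the center of a quadratic potential is also a known idea. The squared distance to an arbitrary primal-dual pair is the standard potential for saddle-point methods~\cite{NJLS2009,NO2009}. The work of~\cite{Xu2018} uses it for constrained stochastic programs, where the second moments of the dual iterates are then bounded separately. In queueing, ref.~\cite{HN2009} measures the backlog from an optimal Lagrange multiplier, and ref.~\cite{Neely2014} uses such a multiplier to bound the expected backlog and obtain $\mathcal{O}(1/\varepsilon^2)$ convergence time. The work of~\cite{AD2014} linearizes a concave function of an average by duality and learns the dual vector online. Comparison points chosen after the run, as in our Corollary~\ref{cor:public}, are used for example in~\cite{NeuOkolo2024}. What we add is the observation that the opponent's own strategy supplies a center for which the theorem of~\cite{WN2023} follows in one stage.

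\subsection{Notation}
Vectors are written in boldface, $\vec{e}_k$ is the $k$-th unit vector, and $\nrm{\cdot}$ is the Euclidean norm. Inequalities and maxima of vectors are taken entry by entry. Ties in an $\arg\max$ go to the lowest index. We write $a=|\mathcal{A}|$ and $\mathcal{A}^c=\{1,\dots,n\}\setminus\mathcal{A}$.

\section{Formulation}
Let $\vec{X}$, $\vec{Y}$, and $\vec{Z}$ collect the rewards indexed by $\mathcal{A}$, $\mathcal{B}$, and $\mathcal{AB}$, respectively. As in~\cite{WN2023}, the common observation $\vec{Z}$ is held fixed. \emph{All distributions and expectations below are conditional on $\vec{Z}$}, and we omit this from the notation. Put $E_k=\E\{W_k\}$, so that $E_k=W_k$ for $k\in\mathcal{AB}$.

Strategies are Borel functions $g^A$ and $g^B$ that select the resources $I=g^A(U^A,\vec{X},\vec{Z})$ and $J=g^B(U^B,\vec{Y},\vec{Z})$. The private randomization variables $U^A$ and $U^B$ are uniform on $[0,1)$ and independent of each other and of the rewards. The utility of A is
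\begin{align}\label{eqn:utility}
R^A(g^A,g^B)=\sum_{k=1}^n W_k\mathbbm{1}_{\{I=k\}}\left(1-\tfrac12\mathbbm{1}_{\{J=k\}}\right).
\end{align}
Define a vector $\vec{\Gamma}$ known to A and a vector $\vec{\Omega}$ known to B by
\begin{align}
\Gamma_k=\begin{cases}W_k&\text{if }k\in\mathcal{A},\\ 1&\text{if }k\in\mathcal{A}^c,\end{cases}
\qquad
\Omega_k=\begin{cases}1&\text{if }k\in\mathcal{A},\\ W_k&\text{if }k\in\mathcal{B},\\ E_k&\text{if }k\in\mathcal{C}\cup\mathcal{AB}.\end{cases}
\end{align}
Let $\vec{u}=\E\{\vec{\Gamma}\}$, $\vec{v}=\E\{\vec{\Omega}\}$, and $\mathcal{K}=\{\vec{z}\in\mathbb{R}^n:\vec{0}\leq\vec{z}\leq\vec{u}\}$. We summarize the two strategies by the deterministic vectors
\begin{align}\label{eqn:vectors}
\vec{\mu}(g^A)=\E\{\Gamma_I\vec{e}_I\},\qquad
\vec{\lambda}(g^B)=\vec{v}-\tfrac12\E\{\Omega_J\vec{e}_J\},
\end{align}
which satisfy $\vec{\mu}(g^A)\in\mathcal{K}$ and $\frac12\vec{v}\leq\vec{\lambda}(g^B)\leq\vec{v}$. For $\vec{w}\in\mathbb{R}^n$, the \textit{threshold strategies} $g^A_{\vec{w}}$ and $g^B_{\vec{w}}$ select $\arg\max_k w_k\Gamma_k$ and $\arg\max_k w_k\Omega_k$, respectively. Finally, let
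\begin{align}
f(\vec{w})=\vec{v}^{\top}\vec{w}-\tfrac12\E\Big\{\max_k w_k\Omega_k\Big\}.
\end{align}

\begin{lemma}\label{lemma:game}
For all strategies $g^A,g^B$ and all $\vec{w}\in\mathbb{R}^n$,
\begin{enumerate}
\item $\E\{R^A(g^A,g^B)\}=\vec{\lambda}(g^B)^{\top}\vec{\mu}(g^A)$.
\item $\vec{w}^{\top}\vec{\mu}(g^A)\leq\vec{w}^{\top}\vec{\mu}(g^A_{\vec{w}})$.
\item $\vec{w}^{\top}\vec{\lambda}(g^B)\geq\vec{w}^{\top}\vec{\lambda}(g^B_{\vec{w}})=f(\vec{w})$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In the expectation of \eqref{eqn:utility} we may replace $W_k$ by $\Gamma_k\Omega_k$. Indeed, the two are equal for $k\notin\mathcal{C}$, while for $k\in\mathcal{C}$ the reward $W_k$ is independent of $(I,J)$ and has mean $\Gamma_k\Omega_k$. Since $(\vec{\Gamma},I)$ is independent of $(\vec{\Omega},J)$, the $k$-th term then has mean $\mu_k(g^A)\lambda_k(g^B)$. This proves part~1. Parts~2 and~3 are the expectations of $w_I\Gamma_I\leq\max_k w_k\Gamma_k$ and $w_J\Omega_J\leq\max_k w_k\Omega_k$, in which the threshold strategies give equality.
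\end{IEEEproof}

By parts~1 and~3, a most damaging reply to $g^A$ is $\widehat{g^A}=g^B_{\vec{\mu}(g^A)}$, and it leaves A with expected utility $f(\vec{\mu}(g^A))$. The best guarantee available to A is therefore
\begin{align}
f^{\text{opt}}=\sup_{g}f(\vec{\mu}(g)),
\end{align}
where $g$ ranges over the strategies of A. This is the optimal value of problem (P1) in~\cite{WN2023}.

\section{Worst-Case Expected Utility}

\subsection{The algorithm}
Fix $V>0$, $\alpha>0$, and a positive integer $T$. Algorithm~\ref{algo:1} is Algorithm~1 of~\cite{WN2023} in the present notation. The vector $\vec{s}(t)$ is written $f'_t(\vec{\gamma}(t-1))$ there, and the minimization is problem (P3) there.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The algorithm of Wijewardena and Neely}\label{algo:1}
Set $\vec{Q}(1)=\vec{\gamma}(0)=\vec{0}$\;
\For{$t=1,\dots,T$}{
Draw fresh independent copies $\vec{\Gamma}(t)$ and $\vec{\Omega}(t)$ of $\vec{\Gamma}$ and $\vec{\Omega}$\;
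$\vec{s}(t)=\vec{v}-\frac12\Omega_j(t)\vec{e}_j$, where $j=\arg\max_k\gamma_k(t-1)\Omega_k(t)$\;
$\vec{\gamma}(t)=\arg\min_{\vec{z}\in\mathcal{K}}\big\{(\vec{Q}(t)-V\vec{s}(t))^{\top}\vec{z}+\alpha\nrm{\vec{z}-\vec{\gamma}(t-1)}^2\big\}$\;
$\vec{x}(t)=\Gamma_i(t)\vec{e}_i$, where $i=\arg\max_k Q_k(t)\Gamma_k(t)$\;
$\vec{Q}(t+1)=\max\{\vec{Q}(t)+\vec{\gamma}(t)-\vec{x}(t),\vec{0}\}$\;
}
\end{algorithm}

From now on, $g^A$ denotes the strategy that runs Algorithm~\ref{algo:1}, draws $t$ uniformly from $\{1,\dots,T\}$, and plays $g^A_{\vec{Q}(t)}$. As in~\cite{WN2023}, the samples are part of the private randomization of A.

Let $\mathcal{H}(t)$ consist of the samples drawn before iteration $t$. It determines $\vec{Q}(t)$ and $\vec{\gamma}(t-1)$, and it is independent of the new samples. Hence \eqref{eqn:vectors} gives
\begin{align}\label{eqn:means}
\E\{\vec{x}(t)|\mathcal{H}(t)\}=\vec{\mu}\big(g^A_{\vec{Q}(t)}\big),\qquad
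\E\{\vec{s}(t)|\mathcal{H}(t)\}=\vec{\lambda}\big(g^B_{\vec{\gamma}(t-1)}\big).
\end{align}
Averaging the first identity over the samples and over $t$ yields
\begin{align}\label{eqn:mixture}
\vec{\mu}(g^A)=\frac1T\sum_{t=1}^T\E\{\vec{x}(t)\}.
\end{align}
All expectations below are finite, because $\vec{\gamma}(t)\in\mathcal{K}$, $\vec{0}\leq\vec{Q}(t)\leq t\vec{u}$, and the rewards have finite variances.

\subsection{How close the mixture is to optimal}
We use the constants of~\cite{WN2023}, which are
\begin{align}\label{eqn:constants}
D_1&=\tfrac12\big(\nrm{\vec{u}}^2+\E\{\nrm{\vec{\Gamma}}^2\}\big)=n-a+\tfrac12\sum_{k\in\mathcal{A}}\big(E_k^2+\E\{W_k^2\}\big),\nonumber\\
D_2&=4\nrm{\vec{v}}^2+\E\{\nrm{\vec{\Omega}}^2\}=4a+4\sum_{k\in\mathcal{A}^c}E_k^2+\E\{\nrm{\vec{\Omega}}^2\},\\
D_3&=\nrm{\vec{u}}^2=n-a+\sum_{k\in\mathcal{A}}E_k^2.\nonumber
\end{align}

\begin{theorem}\label{thm:main}
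For all $V>0$, $\alpha>0$, and $T\geq1$, the strategy $g^A$ satisfies
\begin{align}\label{eqn:main}
\E\{R^A(g^A,\widehat{g^A})\}\geq f^{\text{opt}}-\eta,\quad\text{where}\quad
\eta=\frac{D_1}{V}+\frac{VD_2}{16\alpha}+\frac{\alpha D_3}{VT}+\frac{V\nrm{\vec{v}}^2}{2T}.
\end{align}
In particular, for $\alpha\geq V^2$ we obtain the bound of~\cite[Theorem~4]{WN2023},
\begin{align}\label{eqn:original}
\E\{R^A(g^A,\widehat{g^A})\}\geq{}& f^{\text{opt}}-\frac{D_1}{V}-\frac{VD_2}{16\alpha}-\frac{\alpha D_3}{VT}
-\frac{3}{2T}\sum_{k\in\mathcal{A}}\left\{\sqrt{\alpha}+E_k\big(2\sqrt{2\alpha}+1\big)\right\}\nonumber\\
&-\frac{3}{2T}\sum_{k\in\mathcal{A}^c}\left\{E_k^2\sqrt{\alpha}+E_k\big(2\sqrt{2\alpha}+1\big)\right\}.
\end{align}
If $V=1/\varepsilon$, $\alpha=1/\varepsilon^2$, and $T\geq1/\varepsilon^2$, then $\eta\leq\big(D_1+\frac{1}{16}D_2+D_3+\frac12\nrm{\vec{v}}^2\big)\varepsilon$.
\end{theorem}
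\begin{IEEEproof}
Fix any strategy $g$ of A and any strategy $g^B$ of B. Put $\vec{y}=\vec{\mu}(g)\in\mathcal{K}$ and $\vec{\lambda}=\vec{\lambda}(g^B)\geq\vec{0}$, and define
\begin{align}
L(t)=\tfrac12\nrm{\vec{Q}(t)-V\vec{\lambda}}^2+\alpha\nrm{\vec{\gamma}(t-1)-\vec{y}}^2.
\end{align}
Within iteration $t$ we drop the argument $t$ and write $\vec{\gamma}^-=\vec{\gamma}(t-1)$ and $\vec{\delta}=\vec{\gamma}-\vec{\gamma}^-$. The two parts of $L$ change by
\begin{align*}
\tfrac12\nrm{\vec{Q}(t+1)-V\vec{\lambda}}^2-\tfrac12\nrm{\vec{Q}-V\vec{\lambda}}^2
&\leq_{(a)}(\vec{Q}-V\vec{\lambda})^{\top}(\vec{\gamma}-\vec{x})+\tfrac12\nrm{\vec{\gamma}-\vec{x}}^2,\\
\alpha\nrm{\vec{\gamma}-\vec{y}}^2-\alpha\nrm{\vec{\gamma}^--\vec{y}}^2
&=2\alpha\vec{\delta}^{\top}(\vec{\gamma}-\vec{y})-\alpha\nrm{\vec{\delta}}^2\\
&\leq_{(b)}(V\vec{s}-\vec{Q})^{\top}(\vec{\gamma}-\vec{y})-\alpha\nrm{\vec{\delta}}^2.
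\end{align*}
Here (a) holds because taking the positive part cannot increase the distance to $V\vec{\lambda}\geq\vec{0}$, and (b) is the first-order optimality condition $(\vec{Q}-V\vec{s}+2\alpha\vec{\delta})^{\top}(\vec{y}-\vec{\gamma})\geq0$ for the minimizer $\vec{\gamma}$. Add the two bounds and use $V(\vec{s}-\vec{\lambda})^{\top}\vec{\delta}-\alpha\nrm{\vec{\delta}}^2\leq\frac{V^2}{4\alpha}\nrm{\vec{s}-\vec{\lambda}}^2$. This gives
\begin{align}\label{eqn:drift}
L(t+1)-L(t)\leq{}&V\vec{\lambda}^{\top}\vec{x}-V\vec{s}^{\top}\vec{y}+\vec{Q}^{\top}(\vec{y}-\vec{x})+V(\vec{s}-\vec{\lambda})^{\top}\vec{\gamma}^-\nonumber\\
&+\tfrac12\nrm{\vec{\gamma}-\vec{x}}^2+\frac{V^2}{4\alpha}\nrm{\vec{s}-\vec{\lambda}}^2.
\end{align}

For the linear terms, \eqref{eqn:means} and parts~2 and~3 of Lemma~\ref{lemma:game} give
\begin{align}\label{eqn:linear}
\E\{\vec{s}^{\top}\vec{y}\}\geq f(\vec{y}),\qquad
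\E\{\vec{Q}^{\top}(\vec{y}-\vec{x})\}\leq0,\qquad
\E\{\vec{s}^{\top}\vec{\gamma}^-\}=\E\{f(\vec{\gamma}^-)\}\leq\E\{\vec{\lambda}^{\top}\vec{\gamma}^-\}.
\end{align}
For the squares, the vectors $\vec{\gamma}$, $\vec{x}$, $\vec{v}-\vec{\lambda}$, and $\vec{v}-\vec{s}$ are non-negative, so dropping the cross terms gives
\begin{align}\label{eqn:squares}
\nrm{\vec{\gamma}-\vec{x}}^2\leq\nrm{\vec{u}}^2+\nrm{\vec{\Gamma}(t)}^2,\qquad
\nrm{\vec{s}-\vec{\lambda}}^2\leq\tfrac14\big(\nrm{\vec{v}}^2+\nrm{\vec{\Omega}(t)}^2\big).
\end{align}
Hence
\begin{align}
\E\{L(t+1)-L(t)\}\leq V\vec{\lambda}^{\top}\E\{\vec{x}(t)\}-Vf(\vec{y})+D_1+\frac{V^2D_2}{16\alpha}.
\end{align}
Sum over $t=1,\dots,T$ and divide by $VT$. Since $L(T+1)\geq0$ and $L(1)\leq\frac12V^2\nrm{\vec{v}}^2+\alpha D_3$, identity \eqref{eqn:mixture} and part~1 of Lemma~\ref{lemma:game} yield
\begin{align}
\E\{R^A(g^A,g^B)\}=\vec{\lambda}^{\top}\vec{\mu}(g^A)\geq f(\vec{y})-\eta.
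\end{align}
Choosing $g^B=\widehat{g^A}$ and taking the supremum over $g$ proves \eqref{eqn:main}.

Finally, $\nrm{\vec{v}}^2=a+\sum_{k\in\mathcal{A}^c}E_k^2$, so the last two terms subtracted in \eqref{eqn:original} total at least $3\sqrt{\alpha}\nrm{\vec{v}}^2/(2T)$. For $\alpha\geq V^2$ this is at least three times the last term of $\eta$, which proves \eqref{eqn:original}. The last claim follows by substitution.
\end{IEEEproof}

It may help to see why the shift replaces the queue bound. The proof in~\cite{WN2023} discards the terminal value $\frac12\nrm{\vec{Q}(T+1)}^2$ of its Lyapunov function, and later has to control an error that is linear in the final backlog. Our $L(t)$ contains such a linear term, $-V\vec{\lambda}^{\top}\vec{Q}(t)$, from the start. The quadratic term absorbs it at a cost of $\frac12V^2\nrm{\vec{\lambda}}^2$, however large the backlog is.

\subsection{Two further uses of the drift inequality}
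The results of this subsection are not needed for Theorem~\ref{thm:main}. They rest on the fact that \eqref{eqn:drift} holds on every sample path, for all $\vec{\lambda}\geq\vec{0}$ and $\vec{y}\in\mathcal{K}$, and whatever the vectors $\vec{s}(t)$ are.

First, suppose that B learns $\vec{Q}(1),\dots,\vec{Q}(T)$, but not the index drawn by A. The worst-case expected utility of the disclosed mixture is the random variable $f(\vec{m})$, where $\vec{m}=\frac1T\sum_{t=1}^T\vec{\mu}(g^A_{\vec{Q}(t)})$.

\begin{corollary}\label{cor:public}
For all $V>0$, $\alpha>0$, and $T\geq1$,
\begin{align}
\E\{f(\vec{m})\}\geq f^{\text{opt}}-\eta-\nrm{\vec{v}}\sqrt{\E\{\nrm{\vec{\Gamma}}^2\}/T}.
\end{align}
\end{corollary}
\begin{IEEEproof}
Let $\vec{M}=\sum_{t=1}^T\vec{x}(t)-T\vec{m}$. By \eqref{eqn:means}, this is a sum of martingale differences, so $\E\{\nrm{\vec{M}}^2\}\leq T\E\{\nrm{\vec{\Gamma}}^2\}$. On each sample path, sum \eqref{eqn:drift} with $\vec{y}=\vec{\mu}(g)$ and $\vec{\lambda}=\vec{\lambda}(g^B_{\vec{m}})$. Part~3 of Lemma~\ref{lemma:game} gives
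\begin{align}
\sum_{t=1}^T\vec{\lambda}^{\top}\vec{x}(t)\leq Tf(\vec{m})+\nrm{\vec{v}}\nrm{\vec{M}},\qquad
\vec{\lambda}^{\top}\vec{\gamma}^-\geq f(\vec{\gamma}^-).
\end{align}
Insert these bounds, \eqref{eqn:squares}, and the bounds on $L(1)$ and $L(T+1)$. The random vector $\vec{\lambda}$ then no longer appears. Taking expectations and using the relations in \eqref{eqn:linear} that do not involve $\vec{\lambda}$, we get $\E\{f(\vec{m})\}\geq f(\vec{y})-\eta-\nrm{\vec{v}}\E\{\nrm{\vec{M}}\}/T$. The Cauchy--Schwarz inequality and the supremum over $g$ finish the proof.
\end{IEEEproof}

Second, it is remarked in~\cite{WN2023} that the algorithm applies to more general concave objectives. In that setting, a supergradient takes the place of the opponent.

\begin{corollary}\label{cor:concave}
Let the observed vector $\vec{\Gamma}$ be any non-negative random vector with finite second moments, and define $D_1$ and $D_3$ by the norm expressions in \eqref{eqn:constants}. Let $h:\mathbb{R}^n\to\mathbb{R}$ be concave and entry-wise non-decreasing, with supergradients of norm at most $G$ on $\mathcal{K}$. Run Algorithm~\ref{algo:1} with sampled vectors $\vec{s}(t)$ such that $\E\{\vec{s}(t)|\mathcal{H}(t)\}$ is a supergradient of $h$ at $\vec{\gamma}(t-1)$ and $\E\{\nrm{\vec{s}(t)}^2\}\leq G^2$. Then
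\begin{align}
h(\vec{\mu}(g^A))\geq\sup_g h(\vec{\mu}(g))-\frac{D_1}{V}-\frac{VG^2}{\alpha}-\frac{\alpha D_3}{VT}-\frac{VG^2}{2T}.
\end{align}
\end{corollary}
\begin{IEEEproof}
Let $\vec{y}=\vec{\mu}(g)$, and let $\vec{\lambda}$ be a supergradient of $h$ at $\bar{\vec{\mu}}=\vec{\mu}(g^A)$. Monotonicity gives $\vec{\lambda}\geq\vec{0}$. The supergradient inequalities at $\vec{\gamma}^-$ and at $\bar{\vec{\mu}}$ give
\begin{align}
\E\{\vec{s}|\mathcal{H}(t)\}^{\top}(\vec{\gamma}^--\vec{y})\leq h(\vec{\gamma}^-)-h(\vec{y})\leq h(\bar{\vec{\mu}})-h(\vec{y})+\vec{\lambda}^{\top}(\vec{\gamma}^--\bar{\vec{\mu}}).
\end{align}
The terms $\vec{Q}^{\top}(\vec{y}-\vec{x})$ and $\nrm{\vec{\gamma}-\vec{x}}^2$ are bounded as before, and $\E\{\nrm{\vec{s}-\vec{\lambda}}^2\}\leq4G^2$. Hence \eqref{eqn:drift} yields
\begin{align}
\E\{L(t+1)-L(t)\}\leq V\big(h(\bar{\vec{\mu}})-h(\vec{y})\big)+V\vec{\lambda}^{\top}\big(\E\{\vec{x}(t)\}-\bar{\vec{\mu}}\big)+D_1+\frac{V^2G^2}{\alpha}.
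\end{align}
On summing over $t$, the second term vanishes by \eqref{eqn:mixture}. Now use $L(T+1)\geq0$ and $L(1)\leq\frac12V^2G^2+\alpha D_3$, divide by $VT$, and take the supremum over $g$.
\end{IEEEproof}

\section{Conclusions}
The worst-case utility bound of Wijewardena and Neely follows from one drift inequality, once the virtual queues are measured from the scaled payoff vector of the opponent. The argument leaves their algorithm unchanged, sharpens the error bound, and removes the condition $\alpha\geq V^2$. It does not reprove their deterministic $\mathcal{O}(\sqrt{\alpha})$ bound on the queues, which is a separate fact about the algorithm and is not needed for the utility guarantee.

\end{document}
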